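# POLYNOMIALS IN FREE "SINGLE RING" OPERATORS: THE SPECTRUM IS CONNECTED AND DEPENDS ONLY ON THE RADII

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a large bi-unitarily invariant random matrix $\phi$ occupy one disk or one annulus, whose radii are given by the moments $\langle\sigma\rangle$ and $\langle1/\sigma\rangle$ of $\phi^\dagger\phi$. We ask what remains of these two facts for a polynomial in several independent such matrices, where there is usually no rotational symmetry. We show that both survive if the polynomial contains no adjoints and the singular values are bounded. The spectrum of the large $N$ limit operator is connected, and it depends on the ensembles only through the radii of their rings. Connectedness is a case of a general theorem: a polynomial without adjoints in free bounded operators with connected spectra has connected spectrum. An $m\times m$ matrix of polynomials has at most $m$ spectral components. If the singular values have no outliers, the number of eigenvalues near each component is, for large $N$, exactly a multiple of $N$.

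## 1 Introduction

Let $\phi$ be an $N\times N$ complex matrix with probability density proportional to
$$e^{-N\,{\rm tr}\,V(\phi^\dagger\phi)},\tag{1.1}$$
and let $\tilde\rho(\sigma)$ be the limiting eigenvalue density of $\phi^\dagger\phi$. However many segments support $\tilde\rho$, the eigenvalues of $\phi$ form a single ring [1]. Feinberg, Scalettar and Zee [2] tested this on a two-segment ensemble, and expressed the outer and inner radii as
$$R^2=\langle\sigma\rangle,\qquad r^{-2}=\langle1/\sigma\rangle .\tag{1.2}$$
The corresponding operator theorem is due to Haagerup and Larsen [3], and the convergence of the eigenvalue distribution to Guionnet, Krishnapur and Zeitouni [4]. Throughout, we use the second formula in (1.2) when the support of $\tilde\rho$ avoids the origin, and **we set $r=0$ otherwise**.

These arguments rest on circular symmetry. Suppose we remove it, by forming from independent matrices an expression such as
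$$\phi_1\phi_2+\phi_2\phi_1+\phi_1^3+i\phi_2 .$$
Can the gaps of the $\tilde\rho_j$ now break the spectrum into islands? Can any feature of $\tilde\rho_j$ other than (1.2) move its boundary? We prove that the answer to both questions is no.

In this paper a *polynomial* is noncommutative, contains no adjoints, and has coefficients in $M_m(\mathbb C)$. It is *scalar* if $m=1$. The large $N$ limit of $\phi_j$ is an *R-diagonal* operator $x_j=u_jh_j$. Here $u_j$ is a Haar unitary, $h_j\ge0$ is bounded and non-zero, $h_j^2$ has law $\tilde\rho_j$, and all the $u_j,h_j$ are free. Our subject is the set
$$\mathcal S={\rm spec}\,P(x_1,\dots,x_d).$$

Several parts of the picture were known. Biane and Lehner [5] found that the spectrum of $a+x$, with $a$ free from $x$, is governed away from ${\rm spec}\,a$ by the two radii of $x$. Inequalities of Haagerup type [6] reduce spectral radii to $L^2$ norms, which controls the outer boundary of $\mathcal S$ but does not locate its holes. For circular operators, the limit of the Gaussian ensemble, Miyagawa [7] computed spectra of polynomials and showed that a square integrable resolvent is bounded. In that case the eigenvalue distribution converges to the Brown measure [8], whose support is $\mathcal S$ [9].

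Connectedness has usually been derived from the absence of projections in a $C^*$-algebra. This is the route of Pimsner and Voiculescu [10] for Haar unitaries, and of its extensions to free products [11]. Haagerup, Schultz and Thorbjørnsen [12] obtained exact eigenvalue counts for hermitean polynomials in Gaussian matrices. When $\tilde\rho$ has a gap, however, the $C^*$-algebra of $x$ does contain projections, and their traces can be any numbers in $(0,1)$. One has to explain why polynomials cannot detect them.

We proceed as follows. Section 2 develops our tool, a factorization which is necessary and sufficient for the invertibility of a matrix over a free product.

In Section 3 we deduce the **"Two Radii" theorem**: for two families of free R-diagonal operators and every polynomial $P$,
$$[r_j',R_j']\subset[r_j,R_j]\ \text{ for all }j\quad\Longrightarrow\quad{\rm spec}\,P(x')\subset{\rm spec}\,P(x).$$
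In particular, equal radii give equal spectra. Section 4 gives a finite algebraic description of $\mathcal S$ in terms of the radii, and examines the disk phase, the annular phase and the transition between them.

In Section 5 we prove the **"Single Island" theorem**, for arbitrary free bounded operators $y_j$ and scalar $P$:
$$\text{every }{\rm spec}\,y_j\text{ is connected}\quad\Longrightarrow\quad{\rm spec}\,P(y)\text{ is connected}.$$
It comes with an exact formula for the number of eigenvalues on each island when there are several. We then return to random matrices whose singular values have no outliers. For scalar $P$, away from the disk-annulus transition, their eigenvalues fill $\mathcal S$ once an arbitrarily weak Gaussian noise is added. We do not prove that they fill it without noise. The Appendix contains a norm estimate needed in Section 2.

## 2 The Method of Factorization and Free Variables

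Expanding a free resolvent in centered letters is an established way to prove invertibility [3, 13], and is related to the non-backtracking operators of [14]. We show that such an expansion exists whenever the inverse does. The subspaces constructed below are a projective form of the subordination functions of [15]. They still make sense where those functions are infinite, as happens in the hole of an annulus.

Let $\mathcal A_0,\dots,\mathcal A_d$ be free von Neumann algebras generating an algebra $M$ with faithful normal tracial state $\tau$. We apply $\tau$ to matrices entry by entry, and $\|\cdot\|_2^2$ of a matrix is the sum over its entries. "Invertible" means that the inverse is bounded, and spr denotes the spectral radius.

Put $H_j=L^2(\mathcal A_j)$, and let $H_j^\circ$ be its trace zero part. The space $\mathcal F=L^2(M)$ is the orthogonal sum of $\mathbb C$ and the spaces of *words* $H_{j_1}^\circ\otimes\cdots\otimes H_{j_n}^\circ$, with adjacent indices distinct. Let $\mathcal E_j$ be the closed span of the words ending in $H_j^\circ$, and put $\mathcal K_j=\mathcal E_j^\perp$. We need two facts:

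- Multiplication identifies $\mathcal K_j\otimes H_j$ with $\mathcal F$, and $\mathcal K_j\otimes H_j^\circ$ with $\mathcal E_j$.
- Left multiplication by $\mathcal A_i$ preserves $\mathbb C\oplus\mathcal E_i$ and each $\mathcal E_j$ with $j\ne i$.

*A. Separating the variables.* A *separated system* is a $k\times k$ matrix $L$ whose rows are divided into blocks $L_j\in M_{k_j\times k}(\mathcal A_j)$, with $\sum k_j=k$.

The usual linearization reduces spectral problems to such systems. Let $P=\sum p_w w$, where $p_w\in M_m(\mathbb C)$ and each $w$ is a product of letters from the $\mathcal A_j$. Introduce an unknown $\psi_w\in\mathcal F^m$ for every final segment $w$ of a monomial, including the empty one. Take as rows
$$\sum_wp_w\psi_w-z\psi_\emptyset\qquad\text{and}\qquad\psi_{aw}-a\psi_w\quad(aw\text{ a final segment}).\tag{2.1}$$
The first $m$ rows are scalar, and we put them in block $0$. If no coefficient algebra is needed, we take $\mathcal A_0=\mathbb C$.

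Eliminating the $\psi_w$ with $w\neq\emptyset$ turns $L$ into $(P-z)\oplus1$, by unitriangular operations with polynomial entries. Hence $L$ has a bounded, or square integrable, inverse exactly when $P-z$ has one. In that case $(P-z)^{-1}$ is the corner of $L^{-1}$ belonging to $\psi_\emptyset$ and the first $m$ rows. On finite matrices, $\det L=\pm\det(P-z)$.

*B. Reduced matrices.* A block matrix $Z=(Z_{ji})$, with blocks of size $k_j\times k_i$, is *reduced* if $Z_{jj}=0$ and $Z_{ji}$ has entries in $H_j^\circ$. The entries of $Z^n$ are then sums of words of length $n$, and those in its $j$th block column lie in $\mathcal K_j$. Define a positive map on $\bigoplus_jM_{k_j}(\mathbb C)$ by
$$\Phi_Z(b)_i=\sum_{j\ne i}\tau(Z_{ji}^*\,b_j\,Z_{ji}).\tag{2.2}$$
By induction on $n$, the Gram matrix of the $i$th block column of $Z^n$ is $\Phi_Z^n(1)_i$. Therefore ${\rm spr}\,\Phi_Z<1$ if and only if $\|Z^n\|_2\to0$, and the decay is then exponential.

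**Lemma 1.** *Let $L$ be a separated system.*

*(a) Suppose $LY=1$ for a matrix $Y$ with entries in $\mathcal F$. Then there is an invertible scalar matrix $\alpha=(\alpha_0|\cdots|\alpha_d)$, with $\alpha_j$ of size $k\times k_j$, such that*
$$L\alpha=D(1-Z),\qquad D=\bigoplus_jD_j,\quad D_j=L_j\alpha_j .\tag{2.3}$$
*Here $Z$ is reduced, ${\rm spr}\,\Phi_Z<1$, and $D_j$ has a right inverse with entries in $H_j$.*

*If $Y$ is bounded, each $D_j$ is invertible. The columns of $\alpha_j$ may then be any basis of the range of $\tau(F_jF_j^*)$, where $F_j$ is the conditional expectation onto $\mathcal A_j$ of the $j$th block column of $Y$.*

*(b) Conversely, suppose (2.3) holds with $D$ invertible, $Z$ reduced and ${\rm spr}\,\Phi_Z<1$. Then ${\rm spr}\,Z<1$, the matrix $L$ is invertible, and*
$$\tau(L^{-1})=\alpha\,\tau(D^{-1}).\tag{2.4}$$

*Proof.* (a) The operator $L$ on $\mathcal F^k$ has dense range. Since $M_k(M)$ is a finite algebra, $L$ is injective. Define
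$$\mathcal N_j=\{\psi\in\mathcal K_j^k:\ L_i\psi=0\text{ for }i\ne j,\ \ L_j(\psi-\tau(\psi))=0\}.$$
An element of $\mathcal N_j$ with $\tau(\psi)=0$ is killed by $L$, and so vanishes. Thus $\mathcal N_j$ has finite dimension $k_j'\le k$. Let the columns of $\Psi_j$ be a basis of it. Put $\alpha_j=\tau(\Psi_j)$, which has independent columns, and $D_j=L_j\alpha_j$.

We claim that for $\xi\in\mathcal F^k$,
$$\big(L_i\xi=0\text{ for }i\ne j\ \text{ and }\ L_j\xi\in H_j^{k_j}\big)\iff\xi=\Psi_jc\ \text{ for some }c\in H_j^{k'_j},\tag{2.5}$$
and that $L_j\Psi_jc=D_jc$. To see this, write $\xi=\sum\psi_\nu e_\nu$, where $(e_\nu)$ is an orthonormal basis of $H_j$ and $\psi_\nu\in\mathcal K_j^k$. For $i\ne j$, the entries of $L_i\psi_\nu$ lie in $\mathcal K_j$. So $L_i\xi=0$ exactly when every $L_i\psi_\nu=0$. Next,
$$L_j\xi=L_j\sum\tau(\psi_\nu)e_\nu+\sum\big[L_j(\psi_\nu-\tau(\psi_\nu))\big]e_\nu .$$
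The first term has entries in $H_j$, and the second has entries in $(\mathcal K_j\ominus\mathbb C)\otimes H_j=H_j^\perp$. The left side of (2.5) thus says that every $\psi_\nu$ lies in $\mathcal N_j$, which proves the claim.

Since $L$ is injective, so is $D_j$ on $H_j^{k_j'}$. By (2.5), the $j$th block column of $Y$ equals $\Psi_jc_j$, with $D_jc_j=1$. So $D_j$ also has dense range, and taking traces in its polar decomposition gives $k_j'=k_j$. Moreover $F_j=\alpha_jc_j$. If $Y$ is bounded, then $c_j=D_j^{-1}$ is bounded, and $\tau(F_jF_j^*)=\alpha_j\tau(c_jc_j^*)\alpha_j^*$ has the same range as $\alpha_j$.

Now sort by the last letter: $\Psi_i=\alpha_i+\sum_{j\ne i}\Psi_{ji}$, where $\Psi_{ji}$ has entries in $\mathcal E_j$. Projecting the equations that define $\mathcal N_i$ onto the invariant subspaces listed above gives
$$L_l\Psi_{ji}=0\quad(l\ne j),\qquad L_j\Psi_{ji}=-L_j\alpha_i .$$
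By (2.5), $\Psi_{ji}=\Psi_jZ_{ji}$ with $D_jZ_{ji}=-L_j\alpha_i$. The entries of $Z_{ji}$ have trace zero, because those of $\Psi_{ji}$ lie in $\mathcal K_j\otimes H_j^\circ$. Setting $Z_{jj}=0$, we obtain (2.3), together with
$$\Psi=\alpha+\Psi Z,\qquad\Psi=(\Psi_0|\cdots|\Psi_d).\tag{2.6}$$

If $\alpha v=0$ for a scalar vector $v$, then (2.3) and the injectivity of $D$ give $v=Zv$. Applying $\tau$ yields $v=0$, so $\alpha$ is invertible. Finally, (2.6) shows that the part of $\Psi$ of word length $n$ is $\alpha Z^n$. As $\Psi$ is square integrable, $\|Z^n\|_2\to0$.

(b) The matrix $Z=1-D^{-1}L\alpha$ is bounded, and the Appendix shows that ${\rm spr}\,Z<1$. So $L\alpha$ is invertible. Hence $\alpha$ is invertible, and $L^{-1}=\alpha\sum_nZ^nD^{-1}$. For $n\ge1$, the $j$th block column of $Z^n$ has entries orthogonal to $H_j$, so these terms have trace zero. ∎

## 3 Boundaries and the "Two Radii" Theorem

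The conditions in Lemma 1 involve one variable at a time, and only through its spectrum and through $L^2$ inner products. This gives a comparison principle. We call operators free when the von Neumann algebras they generate are free.

**Proposition 2.** *Let $\mathcal A_0,y_1,\dots,y_d$ be free, and let $\mathcal A_0,y_1',\dots,y_d'$ be free. Suppose that for each $j$ we have ${\rm spec}\,y_j'\subset{\rm spec}\,y_j$ and*
$$\|q(y_j')\|_2\le\|q(y_j)\|_2\tag{3.1}$$
*for all rational functions $q$ without poles on ${\rm spec}\,y_j$. Let $P$ be a polynomial in $d$ variables and elements of $\mathcal A_0$. Then ${\rm spec}\,P(y')\subset{\rm spec}\,P(y)$, and off the larger set*
$$\tau\big((z-P(y'))^{-1}\big)=\tau\big((z-P(y))^{-1}\big).$$

*Proof.* Apply (3.1) to $1+tq$ for small complex $t$. The terms of first order in $t$ give $\tau(q(y_j'))=\tau(q(y_j))$.

Let $z\notin{\rm spec}\,P(y)$, and factor the system (2.1) by Lemma 1(a). For $j\ge1$, the block $D_j$ is a matrix polynomial $D_j(\zeta)$ evaluated at $y_j$. The entries of its inverse commute with everything that commutes with $y_j$. They therefore lie in a commutative algebra containing $y_j$, and taking determinants there gives
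$$\det D_j(\zeta)\ne0\qquad\text{for }\zeta\in{\rm spec}\,y_j .\tag{3.2}$$
So for $i\ne j$ the entries of $Z_{ji}=-D_j^{-1}L_j\alpha_i$ are rational functions without poles on ${\rm spec}\,y_j$.

Substitute $y'$ for $y$, keeping $\alpha$ and block row $0$. We get $L'\alpha=D'(1-Z')$. The matrix $D'$ is invertible by (3.2), and $Z'$ is reduced because traces are preserved. For $b\ge0$ and a scalar vector $v$,
$$v^*\Phi_Z(b)_i\,v=\sum_{j\ne i}\|b_j^{1/2}Z_{ji}v\|_2^2 .$$
Thus (3.1) gives $\Phi_{Z'}(b)\le\Phi_Z(b)$, and by induction $\Phi_{Z'}^n(1)\le\Phi_Z^n(1)$. Lemma 1(b) shows that $L'$ is invertible, and (2.4) gives the equality of traces. ∎

Now let $x=uh$ be R-diagonal. By [3], with our convention for $r$,
$${\rm spec}\,x=\{\zeta:r\le|\zeta|\le R\}.\tag{3.3}$$
Distinct powers of $x$ are orthogonal, by the symmetry $u\to e^{i\theta}u$. Also $x^n=u^n(u^{1-n}hu^{n-1})\cdots(u^{-1}hu)h$. The conjugates of $h$ here are free, and $\|ab\|_2=\|a\|_2\|b\|_2$ for free $a,b$. Hence $\|x^n\|_2=R^n$, and likewise $\|x^{-n}\|_2=r^{-n}$ if $r>0$.

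If $q=\sum q_n\zeta^n$ is the Laurent expansion on (3.3), it follows that
$$\|q(x)\|_2^2=\sum_{n\ge0}|q_n|^2R^{2n}+\sum_{n<0}|q_n|^2r^{2n},\tag{3.4}$$
where the second sum is absent if $r=0$. This quantity does not increase when the ring shrinks. Proposition 2 now gives:

**Theorem 3 ("Two Radii").** *Let $x$ and $x'$ be $d$-tuples of free bounded R-diagonal operators with $r_j\le r_j'\le R_j'\le R_j$ for all $j$. Then ${\rm spec}\,P(x')\subset{\rm spec}\,P(x)$ for every polynomial $P$. If the radii agree, the two spectra coincide, and so do the traces of the resolvents. The same holds if $P$ also contains elements of an arbitrary algebra $\mathcal A_0$ free from the variables.*

The exclusion of adjoints is essential, since ${\rm spec}\,x^*x$ is the whole support of $\tilde\rho$.

## 4 The Spectral Domain in the Two Phases

We next make the dependence on the radii explicit. Take $\mathcal A_0=\mathbb C$, and let $L$ be the system (2.1) for $P(x)-z$. Its block $L_j$ has degree one in $x_j$.

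We shall split each block $j\ge1$ into two possibly empty parts, labelled $j+$ and $j-$. The part $j-$ must be empty if $r_j=0$. To the labels we attach block diagonal matrices $X,J$ and weights $\ell$:

| label $s$ | $X_s$ | $J_s$ | $\ell_s$ |
|---|---|---|---|
| $0$ | $0$ | $1$ | $0$ |
| $j+$ | $x_j$ | $1$ | $R_j$ |
| $j-$ | $x_j^{-1}$ | $x_j$ | $1/r_j$ |

**Proposition 4.** *A point $z$ lies outside $\mathcal S$ if and only if there are such a splitting, invertible scalar matrices $\alpha$ and $\beta=\bigoplus_j\beta_j$, and a scalar matrix $K$ with $K_{j+,j-}=0$ and $K_{j-,j+}=0$, such that*
$$\beta L\alpha=J(1-XK)\qquad\text{and}\qquad{\rm spr}\,\Theta<1,\quad\text{where }\ \Theta(b)_t=\sum_s\ell_s^2\,K_{st}^*\,b_s\,K_{st}.\tag{4.1}$$

*Proof.* Suppose first that the identity in (4.1) holds, with $K_{j\pm,j\mp}=0$, and that
$$\ell_s\,{\rm spr}\,K_{ss}<1\quad\text{for all }s.\tag{4.2}$$
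Let $K^\circ=\bigoplus_sK_{ss}$ and $B=1-XK^\circ$. Then $B$ is inverted by its geometric series. The system $\beta L$ has the factorization (2.3) with $D=JB$ and $Z=B^{-1}X(K-K^\circ)$, and this $Z$ is reduced.

Expand $(XK)^n$ as a sum over paths $(s_1,\dots,s_n,t)$ of the terms $K_{s_1s_2}\cdots K_{s_nt}\,X_{s_1}\cdots X_{s_n}$, placed in block $(s_1,t)$. In a non-zero term, $x_j$ is never adjacent to $x_j^{-1}$. By freeness and (3.4), the terms of all paths of all lengths are mutually orthogonal, and $\|X_{s_1}\cdots X_{s_n}\|_2=\ell_{s_1}\cdots\ell_{s_n}$. The matrix $Z^nB^{-1}$ is the sum over the paths which change label exactly $n$ times. Hence
$$\sum_n{\rm Tr}\,\Theta^n(1)=\sum_n\|Z^nB^{-1}\|_2^2 .$$
So, under (4.2), ${\rm spr}\,\Theta<1$ is equivalent to ${\rm spr}\,\Phi_Z<1$. The condition ${\rm spr}\,\Theta<1$ itself implies (4.2), as one sees from the constant paths. Sufficiency now follows from Lemma 1(b).

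For necessity, factor $L$ by Lemma 1(a). By (3.2), the pencil $D_j(\zeta)$ is non-singular on the ring (3.3). We use its Weierstrass canonical form, separating the roots inside the ring from those outside it or at infinity. After a choice of $\beta_j$ and of the basis $\alpha_j$, it becomes
$$(1-\zeta K_+)\oplus(\zeta-K_-),\qquad{\rm spr}\,K_+<1/R_j,\quad{\rm spr}\,K_-<r_j .$$
The other blocks in these rows have the form $a+bx_j$. Laurent expansion gives
$$\tau\big((1-x_jK_+)^{-1}(a+bx_j)\big)=a,\qquad\tau\big((x_j-K_-)^{-1}(a+bx_j)\big)=b .$$
As $Z$ is reduced, $a=0$ in the rows $j+$ and $b=0$ in the rows $j-$. In block $0$ we take $\beta_0=D_0^{-1}$, and note that $Z_{0i}=0$. This is the identity in (4.1), with (4.2). The first part of the proof then gives ${\rm spr}\,\Theta<1$. ∎

By the Tarski–Seidenberg theorem, $\mathcal S$ is therefore a semialgebraic set, and its boundary lies on a real algebraic curve. This needs no regularity of the $\tilde\rho_j$.

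### 4.1 The Disk Phase

Suppose all $r_j=0$, so that there are no labels $j-$. Setting $x=0$ in (4.1) gives $\beta L(0)\alpha=1$. In particular $z\notin{\rm spec}\,P(0)$. For such $z$, write
$$L(x)L(0)^{-1}=1-\sum_jA_j(z)\,x_j .$$
This matrix has the form $1-XK$, and any other solution of the identity in (4.1) is conjugate to it by $\beta$. The condition ${\rm spr}\,\Theta<1$ says that $\|(\sum A_jx_j)^n\|_2\to0$. Hence
$$\mathcal S={\rm spec}\,P(0)\ \cup\ \Big\{z:\ {\rm spr}\Big(\sum_j\langle\sigma\rangle_j\,A_j(z)\otimes\overline{A_j(z)}\Big)\ge1\Big\}.\tag{4.3}$$
So the description by an outer spectral radius, found for circular operators in [7], holds throughout the disk phase. It applies, for instance, to the two-segment sextic ensembles of [2].

### 4.2 The Annular Phase

Here is an example in which both moments enter. Let $x_1,\dots,x_d$, with $d\ge2$, have the same law and $r>0$. Consider
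$$T=\sum_jy_j,\qquad y_j=x_j+x_j^{-1}.$$
We apply Lemma 1 directly, with unknowns $(\psi;\psi_1,\dots,\psi_d)$ and rows $\sum\psi_j-z\psi$ and $\psi_j-y_j\psi$. All blocks have size one.

Suppose $T-z$ is invertible. For $i\ge1$ the column $\alpha_i$ is killed by the scalar row, since $Z_{0i}=0$. The lines spanned by these columns are canonical, by Lemma 1(a), so they respect permutations of the variables. If their first coordinates vanished, each $Z_{ji}$ would be a scalar of trace zero, which forces $\alpha_i=0$. We may thus give $\alpha_i$ first coordinate $1$, a value $\omega$ in place $i$, and a value $c$ elsewhere. Then
$$z=\omega+(d-1)c,\qquad Z_{ji}=(\omega-c)(\omega-y_j)^{-1}-1 .$$

The two roots of $\zeta+1/\zeta=\omega$ lie off the ring. If they were on the same side of it, $\tau((\omega-y_j)^{-1})$ would vanish and $Z_{ji}$ could not have trace zero. So $\omega=\kappa+1/\kappa$ with $0<|\kappa|<\min(r,1/R)$. The trace condition gives $c=2\kappa$ and $Z_{ji}=\sum_{n\ne0}\kappa^{|n|}x_j^n$.

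Conversely, for any such $\kappa$ these columns, together with $\alpha_0=(1;c,\dots,c)$, give a factorization (2.3) with $D$ invertible. Since ${\rm spr}\,\Phi_Z=(d-1)\|Z_{12}\|_2^2$, the resolvent set is
$$\{1/\kappa+(2d-1)\kappa:\ 0<|\kappa|<\kappa_0\},$$
where $\kappa_0$ is the least positive root of
$$\frac{\kappa_0^2\langle\sigma\rangle}{1-\kappa_0^2\langle\sigma\rangle}+\frac{\kappa_0^2\langle1/\sigma\rangle}{1-\kappa_0^2\langle1/\sigma\rangle}=\frac1{d-1}.\tag{4.4}$$

The function $e^t/(1-e^t)$ is convex and increasing for $t<0$, and $\langle\sigma\rangle\langle1/\sigma\rangle\ge1$. Hence $\kappa_0^2\le1/(2d-1)$. So ${\rm spec}\,T$ is the filled ellipse with semi-axes $1/\kappa_0\pm(2d-1)\kappa_0$. Its foci are $\pm2\sqrt{2d-1}$ for every $\tilde\rho$, and for unitary $x_j$ it collapses to Kesten's segment between them.

### 4.3 The Disk-Annulus Transition

Call $\tilde\rho$ *critical* if its support contains the origin although $\langle1/\sigma\rangle<\infty$. This is the situation at the transition studied in [2], where the annulus is born with a hole of positive radius. Our $r$ jumps there, and $\mathcal S$ may jump with it. Away from this case, the coincidence of the spectrum and the $L^2$ spectrum found in [7] for circular operators persists.

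**Lemma 5.** *If no $\tilde\rho_j$ is critical and $z\in\mathcal S$, then $P(x)-z$ has no square integrable inverse.*

*Proof.* We first show that if $x-\zeta$ has a square integrable inverse, then $|\zeta|>R$ or $|\zeta|<\|h^{-1}\|_2^{-1}$. This is clear for $\zeta=0$. Otherwise apply Lemma 1(a), over the algebras of $h$ and $u$, to the rows $h\psi_1-\psi_2$ and $u\psi_2-\zeta\psi_1$. With $\alpha_i=(a_i,b_i)^T$,
$$Z_{12}=-\frac{a_2h-b_2}{a_1h-b_1},\qquad Z_{21}=-\frac{b_1u-\zeta a_1}{b_2u-\zeta a_2},\qquad\|Z_{12}\|_2\|Z_{21}\|_2<1 .$$
Since $D_2^{-1}$ is square integrable, $|b_2|\ne|\zeta a_2|$. There are two cases.

- If $|b_2|<|\zeta a_2|$, then $\tau(Z_{21})=0$ gives $a_1=0$. Normalize $b_1=a_2=1$, so that $b_2=\tau(h)$. The inequality becomes $R^2-b_2^2<|\zeta|^2-b_2^2$.
- If $|b_2|>|\zeta a_2|$, it gives $b_1=0$. Normalize $a_1=b_2=1$, so that $a_2=\tau(h^{-1})$. The inequality becomes $|\zeta|^2(\|h^{-1}\|_2^2-a_2^2)<1-|\zeta|^2a_2^2$.

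These are the two alternatives claimed. In the non-critical case they say that $\zeta\notin{\rm spec}\,x$.

Now suppose $P(x)-z$ has a square integrable inverse. Factor (2.1) by Lemma 1(a), with $D_jc_j=1$. If $\det D_j(\zeta)=0$, choose a row vector $v\ne0$ with $vD_j(\zeta)=0$. Then $vD_j(x_j)=(x_j-\zeta)g(x_j)$ for a polynomial row $g$, so $v=(x_j-\zeta)g(x_j)c_j$. Thus $x_j-\zeta$ has a square integrable inverse, and $\zeta\notin{\rm spec}\,x_j$. Every $D_j$ is therefore invertible, and Lemma 1(b) gives $z\notin\mathcal S$. ∎

## 5 The "Single Island" Theorem

The number of holes of $\mathcal S$ cannot be bounded, as the image of a thin ring under a polynomial in one variable shows. What survives of the "Single Ring" theorem is that there is only one piece.

### 5.1 Free Variables

Let $y_1,\dots,y_d$ be arbitrary free bounded operators, and take $\mathcal A_0=\mathbb C$. An *island* of $P(y)$ is a non-empty, relatively open and closed subset of its spectrum. Let $C$ be a finite union of smooth closed curves in the resolvent set, winding once around the island and not around the rest of the spectrum. The *mass* of the island is the trace of its Riesz idempotent,
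$$\nu=\frac1{2\pi i}\oint_C{\rm Tr}\,\tau\big((z-P(y))^{-1}\big)\,dz .$$
A non-zero idempotent is similar to a non-zero projection, so $\nu>0$. The whole spectrum has mass $m$.

Tuples $Y=Y^{(N)}$ of $N\times N$ matrices *converge strongly* to $y$ if the normalized trace and the operator norm of every $*$-polynomial converge. The same then holds with matrix coefficients (see [16]). Consequently the smallest singular value of a matrix polynomial converges too, uniformly over compact sets of coefficients.

**Theorem 6 ("Single Island").** *For each island of $P(y)$ there are an integer $n_0$ and integer-valued, locally constant functions $n_j$, defined near ${\rm spec}\,y_j$, such that*
$$\nu=n_0+\sum_{j=1}^d\tau\big(n_j(y_j)\big).\tag{5.1}$$
*If $Y$ converges strongly to $y$, then for all large $N$ the number of eigenvalues of $P(Y)$ enclosed by $C$ is exactly*
$$n_0N+\sum_{j=1}^d\ \sum_{\lambda\in{\rm spec}\,Y_j}n_j(\lambda),\tag{5.2}$$
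*all eigenvalues being counted with algebraic multiplicity.*

*In particular, suppose every ${\rm spec}\,y_j$ is connected. Then $\nu$ is a positive integer, (5.2) equals $\nu N$, and ${\rm spec}\,P(y)$ has at most $m$ components. For scalar $P$ it is connected.*

*Proof.* Factor the system $L(z)$ of (2.1) at each $z\in C$. The matrices $\tau(F_jF_j^*)$ of Lemma 1(a) depend smoothly on $z$ and have constant rank $k_j$. Their ranges form complex vector bundles over $C$, and a complex vector bundle over a circle is trivial. So we may choose $\alpha(z)$ smooth and single valued on $C$. Then $D(z)$ and $Z(z)$ are smooth and single valued as well.

By (3.2), $\det D_j(z,\zeta)\neq0$ for $z\in C$ and $\zeta$ in a neighborhood of ${\rm spec}\,y_j$. Let $n_j(\zeta)$ be its winding number as $z$ runs over $C$. This is an integer which depends continuously on $\zeta$. Let $n_0$ be the winding number of $\det D_0/\det\alpha$.

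Denote differentiation along $C$ by a dot. From $L\alpha=D(1-Z)$ and the trace property,
$${\rm Tr}\,\tau(L^{-1}\dot L)+{\rm Tr}(\alpha^{-1}\dot\alpha)=\sum_{j=0}^d{\rm Tr}\,\tau(D_j^{-1}\dot D_j)-\sum_{n\ge0}{\rm Tr}\,\tau(Z^n\dot Z).\tag{5.3}$$
The matrix $\dot Z$ is reduced. So $Z^n\dot Z$ consists of words of length $n+1$, and the last sum vanishes. The first term on the left is ${\rm Tr}\,\tau((z-P)^{-1})\,\dot z$. For $j\ge1$, the operator ${\rm Tr}(D_j^{-1}\dot D_j)$ is the logarithmic derivative of $\det D_j(z,\zeta)$ evaluated at $\zeta=y_j$. Its integral over $C$ is $2\pi i\,n_j(y_j)$, by the holomorphic functional calculus. Integrating (5.3) gives (5.1).

For (5.2), consider the polynomial matrices
$$(1-t)D(z)+tL(z)\alpha(z)=D(1-tZ),\qquad0\le t\le1,\quad z\in C .$$
They are invertible at $y$, because ${\rm spr}\,Z<1$. By strong convergence they are all invertible at $Y$ for large $N$. Also ${\rm spec}\,Y_j$ eventually lies in the domain of $n_j$. The determinants at $t=1$ and $t=0$ therefore have the same winding number along $C$. These determinants are
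$$\pm(\det\alpha)^N\det(P(Y)-z)\qquad\text{and}\qquad(\det D_0)^N\prod_{j\ge1}\ \prod_{\lambda\in{\rm spec}\,Y_j}\det D_j(z,\lambda).$$
The argument principle gives (5.2).

If every ${\rm spec}\,y_j$ is connected, each $n_j$ is constant near it. So $\nu=\sum_{j\ge0}n_j$ is an integer, and (5.2) equals $\nu N$. A compact set with more than $m$ components can be divided into $m+1$ islands, and their masses would add up to more than $m$. ∎

The bound $m$ is attained by $P={\rm diag}(y_1+c_1,\dots,y_1+c_m)$ with widely separated constants $c_i$.

Formula (5.1) explains why gaps between singular values are invisible: only the islands of the $y_j$ themselves enter. It also covers the normal matrices that were observed in [2] to escape the "Single Ring" theorem. If such matrices converge strongly to free operators with finitely many rings, then (5.2) makes the population of every island of $P$ an integer combination of the populations of those rings.

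### 5.2 Random Matrices

We assume the following, with different sizes $N$ sampled independently.

**(R)** *The matrices $\phi_1,\dots,\phi_d$ are independent, and the law of each is invariant under left and right multiplication by unitaries. Almost surely, the eigenvalue distribution of $\phi_j^\dagger\phi_j$ converges to a compactly supported law $\tilde\rho_j\ne\delta_0$, and the largest distance from these eigenvalues to the support of $\tilde\rho_j$ tends to zero.*

For the ensembles (1.1) with a confining polynomial $V$, this holds whenever the effective potential of the Dyson gas strictly exceeds its equilibrium value off the support [17].

We use three results from the literature.

- *Collins and Male* [16, Theorem 1.4]. If a tuple of matrices converges strongly almost surely, it still does after independent Haar unitaries are adjoined. In the limit these become free Haar unitaries, free from the tuple.
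- *Śniady* [18, Theorem 6]. Let $A_N$ converge in $*$-moments to $T$. Let $G$ be an independent matrix of independent centered complex Gaussians of variance $1/N$. For each $\epsilon>0$, the eigenvalue distribution of $A_N+\epsilon G$ converges almost surely to the Brown measure of $T+\epsilon c$, where $c$ is circular and free from $T$.
- *Zhong* [19]. That Brown measure has a strictly positive density on the open set $\{z:\|(T-z)^{-1}\|_2>1/\epsilon\}$, where the value $\infty$ is allowed.

**Theorem 7.** *Assume (R), and let $P$ be a polynomial with coefficients in $M_m(\mathbb C)$. The set $\mathcal S$ depends only on $P$ and the radii $r_j,R_j$, and has at most $m$ components. Moreover, almost surely:*

*(a) The smallest singular value of $P(\phi)-z$ converges locally uniformly to a function $s(z)$ which vanishes exactly on $\mathcal S$. In particular, every neighborhood of $\mathcal S$ eventually contains all eigenvalues of $P(\phi)$.*

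*(b) Each component of $\mathcal S$ has a positive integer mass $\nu$. Every sufficiently small neighborhood of it contains exactly $\nu N$ eigenvalues of $P(\phi)$ for all large $N$.*

*(c) Suppose that $m=1$ and that no $\tilde\rho_j$ is critical, and fix $\epsilon>0$. Every disk centered on $\mathcal S$ contains a non-vanishing fraction of the eigenvalues of $P(\phi)+\epsilon G$. The upper limit of the Hausdorff distance between these eigenvalues and $\mathcal S$ is at most a deterministic $\delta(\epsilon)$, which tends to $0$ with $\epsilon$.*

*Proof.* The first assertion is Theorems 3 and 6, since the rings (3.3) are connected.

Write $\phi_j=W_jU_j^*\Lambda_jU_j$, where $W_j,U_j$ are independent Haar unitaries and $\Lambda_j$ is the diagonal matrix of singular values. Order the diagonal entries so that their joint empirical law tends to the product of the individual limits. Independent random orderings achieve this. By (R), the joint spectrum of the commuting tuple $(\Lambda_j)$ then approaches the support of that product, so the tuple converges strongly. By [16], $\phi$ converges strongly to $x$. This gives (a), and Theorem 6 gives (b).

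For (c), Lemma 5 shows that $\|(P(x)-z)^{-1}\|_2=\infty$ at every $z\in\mathcal S$. By [18], applied conditionally on $\phi$, and by [19], the limiting eigenvalue distribution has positive density on a neighborhood of $\mathcal S$. This proves the statement about disks. By compactness, the largest distance from a point of $\mathcal S$ to the eigenvalues tends to zero.

In the other direction, $\|G\|\le3$ for large $N$. By (a), all eigenvalues of $P(\phi)+\epsilon G$ then eventually lie in $\{z:s(z)\le4\epsilon\}$. These compact sets decrease to $\mathcal S$ as $\epsilon\to0$. ∎

## Appendix A: From Square Summability to Norm Convergence

We show that a reduced matrix $Z$ with bounded entries and ${\rm spr}\,\Phi_Z<1$ has ${\rm spr}\,Z<1$. The decomposition used here is the one behind the Haagerup inequality for free products [20].

Let $\Pi_j$ be the projection of $\mathcal F$ onto the words that begin in $H_j^\circ$, and put $Q_j=1-\Pi_j$. If $a\in\mathcal A_j$ has trace zero, then $Q_jaQ_j=0$. Hence
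$$a=a^++a^0+a^-,\qquad a^+=\Pi_jaQ_j,\quad a^0=\Pi_ja\Pi_j,\quad a^-=Q_ja\Pi_j .\tag{A.1}$$
Split $Z=Z^++Z^0+Z^-$ entry by entry. In a product of reduced matrices, consecutive factors come from different algebras, and $\Pi_j\Pi_i=0$ for $i\ne j$. Therefore
$$Z^-Z^0=Z^-Z^+=Z^0Z^+=Z^0Z^0=0,$$
and for every complex $t$,
$$1-tZ=(1-tZ^-)(1-tZ^0)(1-tZ^+).\tag{A.2}$$
The middle factor has inverse $1+tZ^0$.

Let $w$ be an entry of $Z^n$, with $n\ge1$, and write $w=\sum_jw_j$ with $w_j\in\mathcal E_j$. The corresponding entry of $(Z^+)^n$ is the operator $\xi\mapsto\sum_jw_j\otimes Q_j\xi$. The summands are orthogonal, so its norm is at most $\|w\|_2$.

Since $(a^-)^*=(a^*)^+$, the adjoint of the corresponding entry of $(Z^-)^n$ is the same operator built from $w^*$. As $\tau$ is a trace, $\|w^*\|_2=\|w\|_2$. Thus
$$\|(Z^\pm)^n\|\le\|Z^n\|_2 .\tag{A.3}$$
The right side decays exponentially. All three factors in (A.2) are therefore invertible for $|t|\le1$, which means that ${\rm spr}\,Z<1$.
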